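# A forest formula for free energies at fixed marginals and for higher Legendre transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free energies at fixed means, variances or correlations are Legendre transforms, and their diagrams usually have to be constructed order by order. We give closed Feynman rules. Around independent variables, with any family of marginals held fixed, each diagram carries an integer weight: an alternating count of the non-crossing ways to cut it along the constraints. Analogous rules hold around a Gaussian theory. We obtain all orders of the inverse Ising expansion, of the entropy at fixed marginals and covariances, and of the $n$PI effective action of bosonic fields for every $n\ge3$. For the last we prove a dichotomy. Its weights lie in $\{-2,-1,0,1\}$ for $n\le4$, whereas for every $n\ge5$ they can be exponentially large and are #P-hard to compute. All results concern Taylor coefficients for finitely many variables. We do not address convergence uniformly in the system size.

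## 1 Introduction

A system of many interacting units is often best described by a few of its statistics. In a forward problem, one fixes single-site statistics and expands the free energy in the couplings. In an inverse problem, one also fixes correlations and expands the entropy in them. Both operations are Legendre transforms, and both raise the same question: which diagrams survive, and with what coefficients?

For spins, the forward expansion is due to Plefka [2] and to Georges and Yedidia [3], and it underlies message-passing algorithms [4]. Vasiliev and Radzhabov described it for the Ising model by means of compensating diagrams [5]. Sessak and Monasson computed the first orders of the inverse expansion and noted that its Feynman rules were unknown, even at zero magnetization [6]. Further recursive constructions are given in [7–9]. For liquids, where two nodes almost never occupy the same point, the inverse expansion is known in closed form [10]. On a discrete set of sites, coinciding indices are the obstacle. Kühn [1] showed that fixing the variances cancels cactus diagrams. He left open the general treatment of crossing index identifications, of the transform that fixes all single-site moments, and of higher-order interactions.

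In field theory, the transform that fixes all correlation functions up to order $n$ is the $n$PI effective action. De Dominicis and Martin determined its diagrams for $n\le4$ [11, 12]. Higher transforms were studied in [13, 14], and the fifth was computed to five loops in [15]. We know of no earlier closed rule for general $n$.

Here we treat these problems by one formula. List the ways of cutting a diagram in two along a quantity that is held fixed. Apart from explicit low-order corrections, the weight of the diagram is

$$\sum_F(-1)^{|F|},$$

where $F$ runs over the sets of pairwise non-crossing cuts from the list. Theorem 1 establishes this for fixed marginals of any order. Theorem 2 does so for the $n$PI action and for fixed single-site marginals and covariances. Theorem 3 shows that the sum collapses to a short list of cases for $n\le4$ and is #P-hard for each $n\ge5$. Thus, unless all #P problems can be solved in polynomial time, no efficiently evaluable rule extends the classical results to $n=5$.

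Our starting point, the tree expansion of a Legendre transform, is standard [16, 17]. The new step is that every tree either keeps or discards a cumulant diagram without changing its value. The result resembles Zimmermann's forest formula [18] and Borinsky's expression of counterterms by Möbius functions [19].

We derive the rules in Section 2. In Section 3 we apply them to crossing identifications, to the corrections to the ring resummation, and to higher Legendre transforms.

## 2 Methods

Let $x_1,\dots,x_N$ be independent under a reference law $P$ with expectation $E$. We work with all functions of $x$ if the spins take finitely many values. Otherwise we work with polynomials and assume that all moments exist.

Let $\mathcal V$ be a space of such functions, the *sources*, that contains the constants and has an orthogonal projection $\Pi$. For an interaction $H$ and for $u\in\mathcal V$ with $Eu=0$, define

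$$\Psi=\operatorname*{stat}_{\lambda\in\mathcal V}E\big[e^{H+\lambda}-1-(1+u)\lambda\big].\tag{1}$$

Here $H$ and $u$ are formal series in small parameters, without constant term. The stationarity condition $\Pi e^{H+\lambda}=1+u$ determines $\lambda$ uniquely, order by order.

For spins with finitely many values, the series converges near zero by the implicit function theorem. The Gibbs variational principle then gives

$$\Psi=\max\big\{E_\mu H-\mathrm{KL}(\mu\|P):\ E_\mu\phi=E[(1+u)\phi]\text{ for all }\phi\in\mathcal V\big\}.$$

So $-\Psi$ is the interacting part of the Gibbs free energy. The *forward problem* has $u=0$. The *inverse problem* has $H=0$. If its constraints fix the single-site marginals to those of $P$, then $\Psi$ is the maximum entropy minus the sum of the single-site entropies.

### 2.1 The Legendre transform with respect to a space of sources

A *split* of $\{1,\dots,m\}$ is a partition into two nonempty *sides*. It is *proper* if both sides have at least two elements. Two splits *cross* if all four intersections of their sides are nonempty. A *forest* is a set, possibly empty, of pairwise non-crossing splits. For a set $\mathcal S$ of splits, put

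$$\chi(\mathcal S)=\sum_{\text{forests }F\subseteq\mathcal S}(-1)^{|F|}.\tag{2}$$

If some member of $\mathcal S$ crosses no other, adding or removing it shows that $\chi(\mathcal S)=0$.

A forest $F$ is the edge set of a tree whose vertices carry the labels $1,\dots,m$, with each edge inducing its split. Given functions $f_1,\dots,f_m$, choose a root and work towards it. At each vertex, multiply the functions placed there by the incoming ones. Apply $\Pi$ along each edge and $E$ at the root. We denote the result by $\langle f_1,\dots,f_m\rangle_F$. It does not depend on the root, because $\Pi$ is self-adjoint. For example, the single split $12|34$ gives $E[\Pi(f_1f_2)f_3f_4]$.

**Proposition 1.** *Let $h=H$ in the forward problem and $h=u$ in the inverse problem. Then $\Psi=\sum_m\Psi_m(h,\dots,h)/m!$, where*

$$\Psi_m(f_1,\dots,f_m)=\sum_F(-1)^{|F|}\langle f_1,\dots,f_m\rangle_F.\tag{3}$$

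*In the forward problem, $F$ runs over all forests. In the inverse problem, $F$ runs over forests of proper splits for $m\ge3$, while $\Psi_1=0$ and $\Psi_2=-E[f_1f_2]$.*

*Proof.* Put $\phi=(1-\Pi)H+u$ and $U(y)=e^y-1-y-y^2/2$. Write $y=H+\lambda=\phi+v$ with $v\in\mathcal V$. By orthogonality, (1) becomes

$$\Psi=E[(1+u)H]+\tfrac12E\big[((1-\Pi)H)^2\big]-\tfrac12Eu^2+\operatorname*{stat}_{v\in\mathcal V}E\big[\tfrac12v^2+U(\phi+v)\big].$$

The first three terms give the orders $m\le2$. In the last term, stationarity reads $y=\phi-\Pi U'(y)$.

Let $\phi=\sum_{a\le m}t_a\phi_a$, and let $y_S$ be the coefficient of $\prod_{a\in S}t_a$ in $y$. Then $y_{\{a\}}=\phi_a$, and for $|S|\ge2$,

$$y_S=-\Pi\sum_\pi\prod_{B\in\pi}y_B,$$

where $\pi$ runs over partitions of $S$ into at least two blocks.

The $t_m$-derivative of the stationary value is $E[\phi_mU'(y)]$. Iterating the recursion, its coefficient of $t_1\cdots t_{m-1}$ is a sum over families of nested or disjoint subsets of $\{1,\dots,m-1\}$ with sizes between $2$ and $m-2$. Each subset carries $-\Pi$. These families are exactly the forests of proper splits.

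In the inverse problem $\phi_a=f_a$, and we are done. In the forward problem $\phi_a=(1-\Pi)f_a$, and expanding these factors supplies the non-proper splits. ∎

### 2.2 The Legendre transform at fixed marginals

Let $\mathcal A$ be a nonempty family of sets of sites, closed under taking subsets. We fix the marginal on each member of $\mathcal A$. Thus $\mathcal V$ is spanned by the functions that depend only on the sites of one member. If $E_i$ integrates out $x_i$, the Hoeffding decomposition [20] gives

$$\Pi=\sum_{T\in\mathcal A}\ \prod_{i\in T}(1-E_i)\prod_{i\notin T}E_i.\tag{4}$$

#### 2.2.1 Diagrammatics

Write $h=\sum_at_af_a$, where each *factor* $f_a$ is a product of *legs* and each leg is a function of one site. For a pair interaction, the factor $x_ix_j$ is drawn as an edge.

A *diagram* $D$ on a list of $m$ factors is a partition of their legs into *nodes*, such that all legs of a node belong to the same site. Different nodes may belong to the same site, and $D$ need not be connected. Its value $\operatorname{val}(D)$ is the product of the joint cumulants of its nodes.

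A split of the factors *shares* a node if that node has legs on both sides. The split is *admissible* if the sites of its shared nodes form a member of $\mathcal A$.

**Theorem 1.** *For every reference product law and every family $\mathcal A$,*

$$\Psi=\sum_{m\ge1}\frac1{m!}\sum_{a_1,\dots,a_m}t_{a_1}\cdots t_{a_m}\sum_{D\text{ on }f_{a_1},\dots,f_{a_m}}w(D)\operatorname{val}(D).\tag{5}$$

*In the forward problem,*

$$w(D)=\chi(\text{admissible splits of }D).$$

*In the inverse problem, $w=0$ for $m=1$, $w=-1$ for $m=2$, and otherwise*

$$w(D)=\chi(\text{proper admissible splits of }D).$$

*Proof.* By (4), $\Pi=q(E_1,\dots,E_N)$, where $q$ is the multi-affine polynomial satisfying

$$q(\varepsilon)=\mathbf 1\big[\{i:\varepsilon_i=0\}\in\mathcal A\big],\qquad\varepsilon\in\{0,1\}^N.$$

For a diagram $D$ and a split $s$, let $\varepsilon_i(s)=0$ if $s$ shares a node at site $i$, and $\varepsilon_i(s)=1$ otherwise.

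In a bracket, replace $\Pi$ on each edge $s$ by a monomial $\prod_{i\in J_s}E_i$. The bracket then factorizes over the sites. At site $i$, the operator $E_i$ turns a function into a number. The tree therefore falls apart at the edges with $i\in J_s$, and each piece contributes the joint moment of its legs at $i$.

By the moment–cumulant formula, the product of these moments is the sum over partitions of the legs at $i$ in which none of those edges shares a node. The bracket thus equals $\sum_D\operatorname{val}(D)\prod_s\prod_{i\in J_s}\varepsilon_i(s)$. Summing the monomials gives

$$\langle f_1,\dots,f_m\rangle_F=\sum_D\operatorname{val}(D)\prod_{s\in F}q(\varepsilon(s)).$$

The product is $1$ if all splits of $F$ are admissible, and $0$ otherwise. Inserting this in (3) proves the theorem. ∎

#### 2.2.2 The fourth order

Consider Ising spins with prescribed magnetizations in $(-1,1)$, and let $x_i$ be the standardized spins. Prescribing the correlation matrix $R$ fixes all pair marginals. Thus $\mathcal A$ consists of the sets of at most two sites, and $u=\sum_{i<j}R_{ij}x_ix_j$. Theorem 1 gives the rules asked for in [6].

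At fourth order there are three proper splits, and any two of them cross. Hence $w$ is one minus the number of admissible ones.

- For four parallel edges, $w=-2$. This gives $-\frac1{12}R_{ij}^4\,Ex_i^4\,Ex_j^4$.
- For a square, $w=-1$. This gives $-R_{ij}R_{jk}R_{kl}R_{li}$.
- For a triangle with one doubled edge, or two disjoint double edges, $w=0$.
- For two double edges meeting at $k$, only the two ring diagrams survive, each with $w=-1$. This gives $-\frac12R_{ik}^2R_{kj}^2$.

These terms agree with equation (17) of [6]. Constraints on triplets or larger sets only require enlarging $\mathcal A$ and adding their terms to $u$.

#### 2.2.3 Cancellations in all orders

The following argument is modelled on the surgery of arc complexes [21].

**Lemma 1.** *Let $\{A,B\}\in\mathcal S$. Suppose certain sets are called light, and that subsets of light sets are light. Suppose every member of $\mathcal S$ that crosses $\{A,B\}$ has a light side, and that for each such light side $S$, one of $S\cap A$ and $S\cap B$ is a side of a member of $\mathcal S$. Then $\chi(\mathcal S)=0$.*

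*Proof.* Group the forests by the set $F'$ of their members that cross $\{A,B\}$. If $F'$ is empty, adding or removing $\{A,B\}$ cancels the group.

Otherwise choose a minimal light side $S$ of a member of $F'$, and let $C$ be the intersection provided by the hypothesis. The split with side $C$ does not cross $\{A,B\}$. We claim that it crosses no member of any forest in the group.

Such a member has a side $T$ with $T\cap S=\emptyset$ or $T\subsetneq S$. The first case is clear. In the second, $T$ is light, so by minimality its split does not cross $\{A,B\}$. The complement of $T$ meets both $A$ and $B$, so $T\subseteq A$ or $T\subseteq B$. Hence $T$ is contained in $C$ or disjoint from it.

Adding or removing the split with side $C$ therefore cancels the group. ∎

When $\mathcal A$ consists of the sets of at most one site, we call the forward problem the *complete single-site transform*. This is the transform proposed in [1]. For Ising spins it is the Plefka expansion, and the following corollary extends the irreducibility properties discussed in [3, 5] to arbitrary spins and interactions.

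**Corollary 1.** *In the complete single-site transform, $w(D)=0$ if some split $\{A,B\}$ shares at most one node, or if at most one site carries legs of both $A$ and $B$.*

*Proof.* In each case $\{A,B\}$ is admissible, and we apply Lemma 1.

If $\{A,B\}$ shares no node, call every set light. If it shares one node, call a set light unless it contains all factors meeting that node. In both cases, for light $S$, every node shared by $S\cap A$ is already shared by $S$.

Now let $k$ be the only common site, and call every set light. An admissible split with side $S$ shares nodes on at most one site. After exchanging $A$ and $B$ if necessary, this site is $k$ or carries no leg of $B$. Then $S\cap B$ shares nodes only at $k$. ∎

#### 2.2.4 Fixing only means and variances

For pair interactions and $\mathcal V=\operatorname{span}\{1,x_i,x_i^2\}$, we obtain the transform $\Gamma^K$ of [1]. Let $Q_i$ project onto polynomials of degree at most two in $x_i$. Proposition 1 gives all orders, with

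$$\Pi=E+\sum_i(Q_i-E_i)\prod_{j\ne i}E_j.$$

The complete single-site transform has the identity in place of $Q_i$. So the two transforms coincide for spins with at most three values.

For any spin, $Q_i$ can also be replaced by the identity in every term with at most five legs at $i$. Indeed, expand the bracket into products over sites, and root the tree for site $i$ so that each branch has at most two of these legs. Then $Q_i$ only acts on polynomials of degree at most two.

### 2.3 Legendre transforms around a Gaussian theory

Now let $P$ be standard Gaussian and let the factors be monomials. All nodes are pairs. As usual, we draw factors as *vertices* and nodes as *lines*. Let $\mathcal V$ be spanned by the products of Hermite polynomials whose multi-degree lies in a set $\mathcal D\subseteq\mathbb N^N$ containing $0$. A split is *small* if the vector counting its cut lines at each site lies in $\mathcal D$.

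**Lemma 2.** *The bracket $\langle f_1,\dots,f_m\rangle_F$ is the sum of the Wick diagrams in which every split of $F$ is small. For Wick-ordered factors, lines from a vertex to itself are omitted.*

*Proof.* On each edge $s$, replace $\Pi$ by the Mehler operator $\sum_d\rho_s^d\,\Pi_d$. Here $\Pi_d$ projects onto Hermite multi-degree $d$, and $\rho_s\in[0,1]^N$.

The bracket becomes an expectation in a Gaussian Markov field on the tree. The covariance of coordinate $i$ at two tree vertices is the product of the $\rho_{s,i}$ along the path between them. By Wick's theorem, a diagram acquires one factor $\rho_{s,i}$ for each line at site $i$ cut by $s$. Extracting the powers in $\mathcal D$ proves the claim. ∎

We apply this to two inverse problems.

**(a) The $n$PI action.** Fix all moments up to order $n\ge3$. An affine change of variables makes the mean zero and turns the covariance $C$ into the identity. The entropy is $\frac12\ln\det(2\pi eC)+\Psi$, where $\mathcal V$ consists of the polynomials of degree at most $n$. For a classical action of degree at most $n$, the $n$PI action is the mean of the classical action minus this entropy.

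We use the customary variables: the one-particle irreducible vertices $\gamma_3,\dots,\gamma_n$, with signs chosen so that the cumulants are the sums of their tree diagrams. The factors are defined by

$$\sum_at_af_a=\sum_{k=3}^n\gamma_k[x,\dots,x]/k!.$$

A split is a *cyclic cut* if each side contains a cycle. Two parallel lines count as a cycle.

**(b) Fixed marginals and covariances.** Fix standardized single-site marginals with cumulants $\kappa_{ik}$, and a correlation matrix $R$. This is the entropy problem of [1, Section 3.2], and we denote its series (1) by $\Psi^c$. The factors are defined by

$$\sum_at_af_a=\sum_{i}\sum_{k\ge3}\kappa_{ik}x_i^k/k!+\sum_{i<j}R_{ij}x_ix_j.$$

The sources are the single-site polynomials and the products $x_ix_j$. A split is therefore small if it cuts at most two lines, or if all its cut lines belong to one site.

**Theorem 2.** *In both problems, expansion (5) holds with $D$ running over Wick diagrams without lines from a vertex to itself.*

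*(a) For the $n$PI action, the weight is*

$$w_n(D)=\chi(\text{cyclic cuts of at most }n\text{ lines})-\#\{\text{vertices }a:D-a\text{ is acyclic}\}.\tag{6}$$

*(b) For $\Psi^c$, only diagrams containing a vertex $R_{ij}$ are included, and the weight is*

$$w(D)=\chi(\text{small splits with a line inside each side})-\#\{\text{vertices }a:D-a\text{ has no line}\}.$$

*At order $m\ge3$ in $R$, the diagrams whose cumulant orders sum to more than $6m-12$ have total contribution zero.*

*Proof.* We first move problem (b) to the Gaussian reference. The marginal at $i$ has the formal density $\rho_i={:}\exp\sum_k\kappa_{ik}x_i^k/k!{:}$ with respect to the Gaussian, where colons denote Wick ordering. Since $\ln\rho_i$ is a formal series of sources, the shift $\lambda\mapsto\lambda+\sum_i\ln\rho_i$ turns one stationarity equation into the other. It changes (1) by a term independent of $R$, and $\Psi^c$ vanishes at $R=0$.

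With the original reference, the projection is the single-site projection (4) plus $\sum_{i<j}x_ix_jE[x_ix_j\,\cdot\,]$. A forest has at most $m-3$ proper splits, and each inserts at most four extra legs. By Proposition 1, the order $m$ is a polynomial in cumulants whose orders sum to at most $2m+4(m-3)$. This proves the last assertion.

We now treat both problems together. Call a set of vertices *trivial* if it contains no cycle in case (a), or no line in case (b). The generating function of the Hermite moments is the exponential of the sum of trees in case (a), and of the sum of factors in case (b). The prescribed $1+u$ is the projection of the Wick ordering of this exponential.

Give $m$ factors independent parameters $t_a$. The coefficient of $\prod_{a\in B}t_a$ in $u$ is then a sum over partial pairings that leave $B$ trivial. The unpaired legs are Wick ordered and must have multi-degree in $\mathcal D$.

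By Proposition 1 and Lemma 2, the weight of $D$ is consequently a sum over the following choices:

- a partition of its vertices into at least two trivial blocks, each defining a small split;
- a forest $F$ of small proper splits of the set of blocks.

The sign is $(-1)^{|F|}$, except that a partition into two blocks has sign $-1$. For $m=2$ the weight is $-1$, as claimed. Let $m\ge3$. The partitions into one vertex and the rest give the second term of the stated weights.

For every other choice, add to $F$ the splits defined by the non-singleton blocks, and mark those blocks. This gives a forest $\widehat F$ of small proper splits of the vertices. The marked blocks are inclusion-minimal among its sides.

Conversely, the minimal sides of any such forest are disjoint, and none is divided by a split of the forest. Marking any collection of trivial minimal sides therefore recovers a unique choice of partition and forest. Its sign is $(-1)^{|\widehat F|+\#\text{marks}}$, including when both sides of a single split are marked.

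The sum over markings vanishes unless no minimal side is trivial. Since subsets of trivial sets are trivial, this means that no side is trivial. The remaining forests give the first term of the stated weights. ∎

As a check, for one variable and $n\ge5$, formula (6) gives, up to four loops,

$$\Psi=-\frac{\gamma_3^2}{12}+\Big(\frac{\gamma_3^4}{24}-\frac{\gamma_4^2}{48}\Big)+\Big(\frac{\gamma_3^6}{72}+\frac{\gamma_3^4\gamma_4}8+\frac{\gamma_3^2\gamma_4^2}8+\frac{\gamma_4^3}{48}-\frac{\gamma_5^2}{240}\Big)+\cdots.$$

A gamma law of shape $k$ has $\gamma_3=2k^{-1/2}$, $\gamma_4=-6k^{-1}$ and $\gamma_5=24k^{-3/2}$. Substitution gives $-\frac1{3k}-\frac1{12k^2}-\frac1{90k^3}$, the known correction to its Gaussian entropy.

## 3 Applications

For a graph $\Lambda$, write $Z_\Lambda=\sum_M(-1)^{|M|}$, where $M$ runs over its matchings. We use the following consequence of [22]: *computing $Z_\Lambda$ for graphs of maximum degree three is #P-hard.* Hardness is meant under polynomial-time Turing reductions.

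### 3.1 Crossing identifications

The ring diagrams of $\Gamma^K$ are built from second cumulants alone, so their weights are those of a Gaussian reference. Describe an index identification by the partition $\sigma$ of the nodes of the ring into classes with equal index. Let $\mathrm{Cat}_j$ denote the Catalan numbers.

**Corollary 2.** *At fixed means and variances, a ring with identification $\sigma$ has weight*

$$w(\sigma)=\sum_{\tau\le\sigma}\ \prod_{B\in\tau}(-1)^{|B|-1}\mathrm{Cat}_{|B|-1},\tag{7}$$

*where $\tau$ runs over the non-crossing partitions that refine $\sigma$.*

*Proof.* By Proposition 1 and Lemma 2, $w(\sigma)$ is the signed count of non-crossing sets of chords joining nodes in the same class. This count makes sense for every partition $\sigma$.

The connected components of a chord set form a non-crossing partition $\tau$. Hence $w(\sigma)=\sum_{\tau\le\sigma}g(\tau)$, with $g$ independent of $\sigma$. If $\sigma$ is non-crossing and has a non-singleton class, a chord joining consecutive nodes of that class crosses no other, so $w(\sigma)=0$. Thus $g$ is the Möbius function of the lattice of non-crossing partitions, which is the product in (7) [23]. ∎

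In particular, an identification consisting of exactly two crossing pairs always has weight $-1$. This corrects the symmetry-counting criterion in [1, Section 2.1.4], which would cancel a hexagon with two pairs of opposite nodes identified. That criterion is not used in the applications of [1].

Beyond rings, crossing identifications are much more complicated.

**Proposition 2.** *Computing $w(D)$ in the complete single-site transform is #P-hard, even for pair interactions.*

*Proof.* Let $\Lambda$ be a 2-connected simple graph. Give each vertex $v$ a node $h_v$ on a private site. Replace each edge $uv$ by a path $h_u,b_{uv},b_{vu},h_v$, where $b_{uv}$ lies on a site named $v$.

Since $\Lambda-v$ is connected, no private site admits a split, and site $v$ admits exactly one. One side of this split consists of the first two edges of every path leaving $h_v$. The splits for $u$ and $v$ cross exactly when $uv$ is an edge. So $w(D)$ is the signed count of the independent sets of $\Lambda$.

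Take $\Lambda$ to be the line graph of a graph $\Lambda_0$ with at least one edge, together with two further vertices adjacent to all others. Then $w(D)=Z_{\Lambda_0}-2$. ∎

This proposition concerns individual diagrams. For scalar spins, several diagrams can have the same value.

### 3.2 The entropy beyond the ring resummation

The rings sum to $\frac12\ln\det R$ [1, 6]. Sessak and Monasson suspected that, at zero magnetization, the lowest remaining diagram on $k$ spins is the ring with doubled edges [6, Section 4.1]. We confirm this order and determine all terms that attain it. The first assertion below is the analogue of two-particle irreducibility.

Associate with a monomial $\prod R_{ij}^{m_{ij}}$ the multigraph with $m_{ij}$ edges between $i$ and $j$, omitting isolated sites.

**Corollary 3.** *For marginals with all moments finite, only 3-edge-connected multigraphs occur in $\Psi^c-\frac12\ln\det R$. For symmetric marginals, terms on $k$ given sites have order at least $2k$. The term of order $2k$ is*

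$$\Big(\prod_i\kappa_{i4}\Big)\sum_G\prod_{i<j}\frac{R_{ij}^{m_{ij}}}{m_{ij}!},$$

*where $G$ runs over the 4-regular, 4-edge-connected multigraphs on those sites. For Ising spins at zero magnetization, the prefactor is $(-2)^k$.*

*Proof.* Each coefficient depends on finitely many moments, so we may take the marginals to have finite support.

Divide the sites into $I$ and $J$. At $R_{IJ}=0$, the maximizer is the product of the two separate maximizers. The sources of the products $x_ix_j$ with $i\in I$, $j\in J$ vanish there. These products have covariance $R_I\otimes R_J$ and are uncorrelated with all other statistics. The Hessian of $\Psi^c$ is minus the inverse covariance of the statistics, so

$$\Psi^c(R)=\Psi^c(R_I)+\Psi^c(R_J)-\tfrac12\operatorname{tr}\big(R_I^{-1}R_{IJ}R_J^{-1}R_{JI}\big)+O(R_{IJ}^3).$$

The same expansion holds for $\frac12\ln\det R$. This proves the first assertion.

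For symmetric marginals, flipping a spin shows that all degrees are even. All cuts are then even, so they have at least four edges. The order is thus at least $2k$, with equality exactly for 4-regular $G$.

Fix such a $G$ and a site $i$, and expand the brackets of Proposition 1 into products over sites. At $i$, each tree edge carries $1$, $E_i$ or $x_iE_i[x_i\,\cdot\,]$. With the root chosen as in Section 2.2.4, every intermediate function is $0$, $1$, $x_i$ or $x_i^2$. The coefficient therefore depends on this marginal only through $\kappa_{i4}$, and is affine in it.

To evaluate it at $\kappa_{i4}=0$, take $x_i$ Gaussian. As in Section 2.2.4, we may then fix only its mean and variance. The maximizer makes $x_i$ its linear regression on the other spins plus independent Gaussian noise. This adds exactly $\frac12\ln(\det R/\det R_{-i})$ to $\Psi^c$, where $R_{-i}$ omits site $i$. So the coefficient of $G$ in $\Psi^c-\frac12\ln\det R$ vanishes at $\kappa_{i4}=0$.

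The coefficient is therefore a multiple of $\prod_i\kappa_{i4}$. In Theorem 2(b), this monomial comes only from $G$ with a quartic vertex at each site and a vertex $R_{ij}$ on each edge. Now $G$ is 4-edge-connected and, being 4-regular, has no cut vertex. Hence no small split has a line inside each side, and the weight is $1$. ∎

### 3.3 Higher Legendre transforms

Let $D$ be a multigraph without self-lines and with degrees between $3$ and $n$. The weight $w_n(D)$ is itself a Taylor coefficient of the entropy. To see this, give each line its own field, and let $f_a$ be the product of the fields at vertex $a$. Then $D$ is the only diagram contributing to $\prod_at_a$.

A *rung* is a quartic vertex, or two cubic vertices joined by one line. A *closed ladder* consists of $r\ge4$ rungs in a circle, with two lines between consecutive rungs.

**Theorem 3.**

*(i) For every $n\ge3$, $w_n(D)=0$ if $D$ has a cyclic cut of at most three lines.*

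*(ii) For $n=3,4$, the remaining diagrams have the following weights.*

| Diagram | Weight |
|---|---|
| Two vertices | $-1$ |
| Three vertices of degrees $3,3,4$ | $0$ |
| Any other diagram with no cyclic cut of at most $n$ lines | $1$ |
| The cube, for $n=4$ | $-2$ |
| Any other closed ladder of $r$ rungs, for $n=4$ | $(-1)^{r-1}$ |
| All others | $0$ |

*(iii) For every fixed $n\ge5$, computing $w_n(D)$ is #P-hard. For every $k\ge1$, some connected diagram with $O_n(k)$ vertices has weight $(-2)^k$.*

For example, the cyclic cuts of the Petersen graph are its six divisions into two pentagons, and any two of them cross. Its weight is $1$ for $n=3,4$ and $-5$ for all $n\ge5$.

*Proof.* Let $\delta(X)$ be the number of lines leaving a vertex set $X$. If $X$ is connected and has $\beta$ independent cycles, then

$$\delta(X)=\sum_{a\in X}(\deg a-2)+2-2\beta.\tag{8}$$

In particular, nonempty acyclic sets have $\delta\ge3$.

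**(i)** Choose a cyclic cut $\{A,B\}$ of minimal size $c\le3$. Every nonempty proper vertex set then has $\delta\ge c$. Call a set light if it contains both ends of at most one line of this cut. Every split has a light side.

Let $S$ be a light side of a cyclic cut of at most $n$ lines that crosses $\{A,B\}$. A cycle in $S$ cannot meet both $A$ and $B$, so we may assume it lies in $S\cap A$. Submodularity gives

$$\delta(S\cap A)\le\delta(S)+\delta(A)-\delta(S\cup A)\le\delta(S).$$

So $S\cap A$ defines a cyclic cut of at most $n$ lines, and Lemma 1 gives $\chi=0$. The second term of (6) vanishes because $D$ has two disjoint cycles.

**(ii)** This is essentially the classical case [11]. We derive it from (6) in the Appendix.

**(iii)** Given $\Lambda$ of maximum degree three, we construct $D$ of linear size with $w_n(D)=Z_\Lambda$. This proves hardness. Taking $k$ disjoint triangles for $\Lambda$ gives the second assertion.

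*Construction.* We use two kinds of pieces, which are glued at vertices called terminals.

- A *link* is a cycle through two terminals and $n-4$ other vertices. Each of the other vertices has one free leg.
- A *junction* has a centre adjacent to three vertices $s_1,s_2,s_3$. Each pair $s_i,s_j$ is also joined by an outer path through one terminal and $n-5$ other vertices, each with one free leg. The three cycles consisting of the centre and one outer path are its *faces*.

Put $\ell=6n-1$. Take a junction for each vertex of $\Lambda$. For each edge, join a terminal of each of its two junctions by a chain of $\ell$ links, identifying consecutive terminals. At each unused terminal attach a chain of $\ell$ links, and give its last terminal two free legs. Terminals now have degree four, and all other vertices have degree three.

Finally, attach the free legs to distinct vertices of a *filler*: the Cartesian product of a sufficiently long cycle with the cube of dimension $d=n-3$. The filler is $(n-1)$-regular, so all degrees of $D$ lie between $3$ and $n$.

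*Cuts through the filler.* A cut of the filler with at least two vertices on each side has more than $n$ lines. If it divides three copies of the cube, it has at least $3d>n$ lines. If each side contains a whole cube, it has at least $2^{d+1}>n$. Otherwise one side lies within one or two divided cubes, and each copy of the cycle meeting that side contributes at least two lines. This gives at least $d+4>n$ or $2d+2>n$ lines, respectively.

A cyclic cut of $D$ with at most $n$ lines therefore has a side $X$ containing at most one filler vertex. Removing such a vertex destroys no cycle in $X$ and strictly decreases $\delta(X)$. So does removing all components of $X$ except a cyclic one. Links and faces have $\delta=n$. To show that they are the only possibilities, it thus suffices to consider connected $X$ outside the filler.

*Cuts within one piece.* The only cyclic subset of a link is the link itself. Let $Y$ be a connected cyclic subset of a junction. If $\beta=1$, its cycle contributes $n$, $2n-2$ or $3n-6$ to the sum in (8). So $\delta(Y)\ge n$, with equality only for a face.

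If $\beta\ge2$, then $Y$ contains the cent, all three $s_i$, and $\beta$ outer paths. Hence

$$\delta(Y)\ge6+\beta(n-5)\ge2n-4>n.$$

This is where the construction needs $n\ge5$.

*Cuts meeting several pieces.* Each link that meets $X$ contributes at least one of its own lines or free legs to the cut. Since $\ell>n$, the set $X$ cannot pass through a whole chain. The pieces meeting $X$, joined at the terminals lying in $X$, therefore form a tree. Each intersection $X\cap B$ with such a piece $B$ is connected, and one of them is cyclic. Counting shared terminals gives

$$\delta(X)-4=\sum_B\big(\delta(X\cap B)-4\big).$$

The cyclic intersection contributes at least $n-4$. Every other intersection contains a terminal. By (8) and the previous step, it contributes a positive amount unless it consists of that terminal alone. Since $\delta(X)\le n$, the set $X$ is a link or a face.

*Counting forests.* Two of these cuts cross exactly when their links or faces intersect. Their forests are thus the matchings of a graph $\Lambda'$. It is obtained from $\Lambda$ by replacing each edge with a path of $\ell+2$ edges and attaching a pendant path of $\ell+1$ edges for each unused terminal.

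The signed matching count $z_j$ of a path with $j$ edges satisfies $z_j=z_{j-1}-z_{j-2}$, with $z_0=1$ and $z_1=0$. It has period six, so

$$z_\ell=1,\qquad z_{\ell-1}=0,\qquad z_{\ell-2}=-1.$$

A replacing path therefore contributes $1$ if neither end edge is used, $0$ if exactly one is used, and $-1$ if both are used. It acts as a single edge. A pendant path contributes $1$ if its first edge is unused and $0$ otherwise, so it has no effect.

Hence $Z_{\Lambda'}=Z_\Lambda$. The second term of (6) is zero, and $w_n(D)=Z_\Lambda$. ∎

## 4 Discussion

In the transforms of Theorems 1 and 2, irreducibility is the special case in which a diagram has either no relevant cut or a cut that crosses no other. Crossing identifications of spins and overlapping vertex corrections of fields are two instances of the remaining case, and the same sum (2) accounts for both.

### 4.1 Further applications

Theorem 1 applies to maximum-entropy models with triplet or higher constraints, and to Potts variables with all pair marginals fixed. Each coefficient can be read from its own diagram without computing lower orders. Theorem 3 limits the efficiency of this procedure on large diagrams. It does not obstruct calculations at a fixed loop order or resummations of special families.

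### 4.2 Further theoretical development

We have not determined how large the domain of convergence remains as $N$ grows. For fixed variances and general non-Gaussian spins, Proposition 1 gives all orders, but we have reduced it to integer weights only in the cases of Sections 2.2.4 and 3.1. Finally, $\chi$ is, up to sign, the reduced Euler characteristic of the complex of non-crossing cuts. Finding classes of diagrams for which this complex is a sphere would identify further candidates for resummation beyond rings and ladders.

## 5 Appendix: proof of Theorem 3(ii)

Assume $n\le4$ and that $D$ has no cyclic cut of at most three lines. By (8), acyclic sets with $\delta=3$ are single cubic vertices, and those with $\delta=4$ are rungs. So the second term of (6) is nonzero only in the first two rows of the table, where it is $2$ and $1$. This settles the diagrams without relevant cuts, and hence all of $n=3$.

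Let $n=4$ and suppose cyclic 4-cuts exist. If no two of them cross, the weight is zero. Otherwise we use circular partitions, as in the theory of minimum cuts [24]. Two observations are needed.

1. Every nonempty proper set has $\delta\ge4$, unless it or its complement is a single cubic vertex, in which case $\delta=3$.
2. No cubic vertex is incident to two lines of a cyclic 4-cut. Otherwise moving it across would give a smaller cyclic cut.

Consider the four intersections of the sides of two crossing cyclic 4-cuts. None is a single cubic vertex, because by observation 2 it would need two lines to each adjacent intersection. So each has $\delta\ge4$. These four values sum to $16-2e$, where $e$ counts lines between opposite intersections. Hence $e=0$, and adjacent intersections are joined by exactly two lines.

Thus $D$ is a circle of $r\ge4$ *beads*, with two lines between consecutive beads and none between the others. Choose such a circle that cannot be refined. Each bead is connected by observation 1. Arcs of $2,\dots,r-2$ beads therefore give cyclic 4-cuts. In a bead consisting of two cubic vertices, observation 2 shows that each vertex has one line to each neighbouring bead.

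Suppose a cyclic 4-cut $\{T,T^c\}$ crosses the split defined by some bead. It then crosses the split of every bead that it divides. Suppose also that some bead is undivided. Then a divided bead $X$ has an undivided neighbour $Y$, say $Y\subseteq T^c$.

If $X$ is acyclic, its vertex in $T$ has two cut lines, contrary to observation 2. If $X$ is cyclic, apply the description of crossing cuts to $X$ and $T$. The set $X\cap T$ has no line to $Y$, two lines to the other neighbouring bead, and two lines to $X\setminus T$. This refines the circle, a contradiction.

So every bead is divided. Each contributes at least one cut line, and a cyclic bead would contribute two. Hence $r=4$, all beads are pairs of cubic vertices, and no other line is cut. This makes $D$ the cube. Its three cyclic 4-cuts cross pairwise, so its weight is $1-3=-2$.

In every other case, no cyclic 4-cut crosses the split of a bead. If some bead is cyclic, its cut crosses no other, and the weight is zero. Otherwise $D$ is a closed ladder, and its cyclic 4-cuts correspond to the diagonals of an $r$-gon. The non-crossing sets of diagonals form a sphere of dimension $r-4$ [25], so $\chi=(-1)^{r-1}$. ∎

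## References

[1] T. Kühn, Diagrammatics of free energies with fixed variance for high-dimensional data, arXiv:2504.03631.

[2] T. Plefka, *J. Phys. A* 15 (1982) 1971.

[3] A. Georges and J. S. Yedidia, *J. Phys. A* 24 (1991) 2173.

[4] A. Maillard, L. Foini, A. Lage Castellanos, F. Krzakala, M. Mézard and L. Zdeborová, *J. Stat. Mech.* (2019) 113301.

[5] A. N. Vasiliev and R. A. Radzhabov, *Theor. Math. Phys.* 21 (1974) and 23 (1975).

[6] V. Sessak and R. Monasson, *J. Phys. A* 42 (2009) 055001, arXiv:0811.3574.

[7] H. Jacquin and A. Rançon, *Phys. Rev. E* 94 (2016) 042118.

[8] T. Kühn and M. Helias, *J. Phys. A* 51 (2018) 375004.

[9] T. Kühn and F. van Wijland, *J. Phys. A* 56 (2023) 115001.

[10] T. Morita and K. Hiroike, *Prog. Theor. Phys.* 25 (1961) 537.

[11] C. De Dominicis and P. C. Martin, *J. Math. Phys.* 5 (1964) 14 and 31.

[12] A. N. Vasiliev, *Functional Methods in Quantum Field Theory and Statistical Physics*, Gordon and Breach (1998), Chapter 6.

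[13] Yu. M. Pis'mak, on the overlapping problem for vertices with more than four legs, *Theor. Math. Phys.* 24 (1975).

[14] A. Cooper, J. Feldman and L. Rosen, *J. Math. Phys.* 23 (1982) 846.

[15] M. E. Carrington and Y. Guo, *Phys. Rev. D* 83 (2011) 016006.

[16] D. M. Jackson, A. Kempf and A. H. Morales, *J. Phys. A* 50 (2017) 225201.

[17] T. M. Schlank, R. J. Tessler and A. Netser Zernik, Exact maximum-entropy estimation with Feynman diagrams, arXiv:1512.00752.

[18] W. Zimmermann, *Commun. Math. Phys.* 15 (1969) 208.

[19] M. Borinsky, *Lett. Math. Phys.* 106 (2016) 879.

[20] W. Hoeffding, *Ann. Math. Statist.* 19 (1948) 293.

[21] A. Hatcher, *Topology Appl.* 40 (1991) 189.

[22] I. Bezáková, A. Galanis, L. A. Goldberg and D. Štefankovič, The complexity of approximating the matching polynomial in the complex plane, *ACM Trans. Comput. Theory* 13 (2021).

[23] G. Kreweras, *Discrete Math.* 1 (1972) 333.

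[24] E. A. Dinits, A. V. Karzanov and M. V. Lomonosov, in *Studies in Discrete Optimization*, Nauka (1976) 290.

[25] C. W. Lee, *European J. Combin.* 10 (1989) 551.
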